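# STPL: Safe Multi-Objective Policy Improvement without Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who picks one of many policies from offline data must also certify that it respects every guardrail outcome. Cho, Pop, Evnine and Kallus showed that one dataset can serve both purposes if the selection is stabilized with Laplace noise and the error level is deflated. Their theorem guarantees safety but says nothing about detection. In this paper, we introduce *safe thinned policy learning* (STPL), which is safe at every sample size for every selection rule, stable or not. With an explicit rule and a large enough sample, STPL detects safe policies whose margin is $\sqrt{2\log(M/\alpha)}+O(\sqrt{\log 2d})$ standard errors, under arbitrary dependence between policies. Here $\alpha$ is the error level, $d$ is the number of guardrails, and $M$ is an effective number of competitors that can stay bounded as the number $m$ of candidates grows. For fixed $\alpha$ and $d$, this threshold is minimax optimal up to an additive constant when the other candidates are unsafe, and up to a further factor $\sqrt2$ otherwise. We give instances where STPL needs a constant margin, while data splitting, Bonferroni correction and the finite-sample method of Cho et al. need margins of order at least $(\log m)^{1/6}$, $(\log m)^{1/2}$ and $\log m$.

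## 1 Introduction

A change to a deployed policy usually has to meet several requirements at once. A retailer may want a discount rule that raises purchases, for example, but only if profit and return rates stay close to their current values. When effects are small and the candidates number in the thousands, the most attractive candidate may owe its position to noise. A *safe* algorithm protects against this: it returns a policy that violates a guardrail with probability at most $\alpha$, and it may fall back on the baseline.

Data splitting obtains safety by withholding observations from the test. Bonferroni correction obtains it by charging for every candidate, including hopeless ones. Cho et al. [1] proposed a third approach, safe noisy policy learning (SNPL). It shortlists at most $\eta$ policies with the sparse vector technique, then tests all shortlisted policies and guardrails jointly at the level
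$$\alpha'=\max_{0<\delta<\alpha}(\alpha-\delta)\exp\Big(-\tfrac n2\epsilon^2-\epsilon\sqrt{n\log(2/\delta)/2}\Big).$$
Their Theorem 1 states that, with enough Laplace noise, the shortlist is $\epsilon$-stable and SNPL is safe. It leaves open whether stability is needed, and when anything other than the baseline is returned.

In this work, we strengthen that theorem in three ways.

1. **Safety without stability.** Any selection rule can be certified with full-sample test statistics. No sensitivity bound, Laplace noise or union bound over guardrails is needed (Theorem 1).
2. **A detection guarantee.** For an explicit rule, the required margin depends on an effective multiplicity $M$ in place of the size of the class (Theorem 2).
3. **Optimality.** We prove matching lower bounds for all safe algorithms (Theorem 3). We also show that SNPL, however it is tuned, can need an unboundedly larger margin, as can data splitting (Theorem 4).

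The idea is to measure robustness on the observed data. To certify a policy, we delete a small random set of observations, tilted toward those that favor it, and check how much weight the selection rule still gives it.

**Outline.** Section 2 reviews related work, and Section 3 fixes the model. Section 4 constructs the certificates. Section 5 gives the algorithm and its guarantees. Section 6 contains the lower bounds and comparisons. Proofs are in Appendix A.

## 2 Related Work

Our construction combines ideas from three areas.

**Safe Policy Learning.** Existing methods mostly split the sample [2, 3, 4] or control errors simultaneously over the candidates [5, 6, 7]. The closest work is SNPL [1], whose setting we adopt. It builds on the connection between differential privacy and valid inference [8, 9].

**Post-Selection Inference.** Locally simultaneous inference [10] and the zoom correction [11] allow nonparametric models and arbitrary dependence. They discount a competitor once its gap to the winner is several times the simultaneous critical value. Conditional and hybrid inference on the winner [12] can be sharper, but rest on an exact or limiting Gaussian model. For independent statistics, the conditional test compares the two smallest $p$-values [13]. Our screening rule can be read as an extension of that comparison to many rivals, several guardrails and unknown dependence. A recent preprint [14] also studies intervals for the winner that adapt to effective multiplicity; we make no quantitative comparison with it.

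**E-values and Multiple Testing.** Our test statistics are betting products [15]. Our certificates are importance-sampling estimates of split e-values averaged over all splits, a device from universal inference [16]. Up to scaling, they are compound e-values [17]; related leave-one-out weights for independent nulls appear in [18]. The final draw uses the randomized Markov inequality [19], and guardrails are combined by the intersection–union principle [20]. The gain from having many good candidates goes back to Occam's hammer [21]. Our effective multiplicity resembles a population version of Storey's estimator [22], minimized over its threshold as in [23]. Our contributions are the thinned certificate, the bound in Lemma 2, and the resulting detection threshold and separations.

## 3 Problem Setup and Preliminaries

The data are i.i.d. observations $O_i=(X_i,A_i,Y_i)\in\mathcal X\times[K]\times[0,1]^{d_Y}$, $i\le n$. The propensities $e(a,x)\ge c>0$ are known. Let $V_j(\pi)$ be the mean of outcome $j$ under policy $\pi$. The class $\Pi$ consists of a baseline $\pi_0$ and $m$ candidates; sums over $\pi$ run over the candidates. There is a goal outcome $g$ and a set $\mathcal S$ of $d$ guardrails, with tolerances $w_j\in[-1,0]$.

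### 3.1 Problem Statement

**Definition 1 (Safety [1]).** A policy $\pi$ is *unsafe* if $V_j(\pi)<(1+w_j)V_j(\pi_0)$ for some $j\in\mathcal S$. An algorithm is *$(\mathcal S,\alpha,w)$-safe* if, for every $n$ and every data distribution, it returns an unsafe policy with probability at most $\alpha$. Its *detection rate* is the probability that it returns a candidate.

The baseline is never unsafe. We work with fixed *scores* $\psi_{\pi j}(O)\in[-1,1]$ whose means are positive multiples of $V_j(\pi)-(1+w_j)V_j(\pi_0)$. One choice is
$$\psi_{\pi j}(O)=c\,\frac{\pi(A\mid X)-(1+w_j)\pi_0(A\mid X)}{e(A,X)}\,Y_j .$$
Rescaled doubly robust scores are also allowed, if their bounded regressions are fitted on independent data.

For the detection results, let $\sigma_{\pi j}^2=\mathbb E\psi_{\pi j}^2$ and assume $\sigma=\min_{\pi,j}\sigma_{\pi j}>0$. Put
$$Z_{\pi j}=\frac{\sum_i\psi_{\pi j}(O_i)}{\sigma_{\pi j}\sqrt n},\qquad Z_\pi=\min_jZ_{\pi j},\qquad N(z)=\#\{\pi:Z_\pi>z\}.$$

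**Definition 2 (Margin and Effective Multiplicity).** The *margin* of $\pi$ is $\theta_\pi=\min_j\mathbb EZ_{\pi j}$. The *effective multiplicity* of a nonempty set $G$ of candidates is
$$M(G)=\min_{z\ge0}\ e^{z^2/2}\Big(1+\frac1{|G|}\sum_{\pi\notin G}e^{-(z-\theta_\pi)_+^2/2}\Big).\tag{1}$$

When effects are small, $\sigma_{\pi j}^2$ is essentially a variance, so margins are measured in standard errors. Taking $z=0$ gives $M(G)\le m/|G|$. If every candidate outside $G$ has margin at most $-t\le 0$, then
$$M(G)\le2\exp\Big(\tfrac12\big(\sqrt{2\log(m/|G|)}-t\big)_+^2\Big).$$

## 4 Post-Selection Certificates

### 4.1 Finite-Sample Certificates by Thinning

Fix $\tau\in(0,1)$. Draw $U_1,\dots,U_n$ uniformly on $(0,1)$, independently of each other and of the data.

**Definition 3 (Bets and Thinned Samples).** A *bet* is a triple $b=(\pi,j,\lambda)$ with $\lambda\in[0,\tau]$. Its *wealth* is
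$$W_b=\prod_{i=1}^n\big(1+\lambda\psi_{\pi j}(O_i)\big).$$
Its *thinned sample* $D_b$ retains $O_i$ if
$$U_i\le\frac{1-\tau}{1+\lambda\psi_{\pi j}(O_i)},$$
and replaces $O_i$ by a blank otherwise. We write $D_0$ for the thinned sample with $\lambda=0$.

Different bets have different thinned samples. After weighting by wealth, however, those of all bets on violated guardrails are dominated by one distribution.

**Lemma 1 (Thinning Inequality).** *If $b=(\pi,j,\lambda)$ and $\mathbb E\psi_{\pi j}\le0$, then $\mathbb E[W_bf(D_b)]\le\mathbb E f(D_0)$ for every measurable $f\ge0$.*

**Definition 4 (Screening Rules and Certificates).** A *screening rule* is a measurable map from a thinned sample $D$ to weights $\omega(b\mid D)\ge0$ on a fixed countable set of bets, such that
$$\sum_\pi\max_j\sum_\lambda\omega(\pi,j,\lambda\mid D)\le1.\tag{2}$$
The *certificate* of $\pi$ is
$$\mathcal E_\pi=\min_j\sum_\lambda W_{(\pi,j,\lambda)}\;\omega\big(\pi,j,\lambda\mid D_{(\pi,j,\lambda)}\big).\tag{3}$$

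Any learner that outputs a policy and one stake $\lambda$ per guardrail defines a screening rule: give each of those $d$ bets weight one. A shortlist of $\eta$ policies is handled with weights $1/\eta$.

### 4.2 A Screening Rule That Counts Rivals

Thinning against one policy can raise the estimates of negatively correlated competitors. The next rule undoes this effect by reweighting the retained observations.

Given $D$ with retained indices $I$, let $v_{\pi j}=(\psi_{\pi j}(O_i))_{i\in I}$. Let $u_{\pi j}=v_{\pi j}/\|v_{\pi j}\|$, with the Euclidean norm and $0/0=0$. For $x\in\mathbb R^I$ and $b=(\pi,j,\lambda)$, put
$$T_\pi(x)=\min_j\langle x,u_{\pi j}\rangle,\qquad x_b=\mathbf 1+\lambda v_{\pi j}.$$
Finally, let $r=\sqrt{\log(d+1)}$ and $\Lambda_s=\{\tau e^{-i/s}:i=0,1,\dots\}$.

**Definition 5 (Rival Rule).** For integers $s\ge1$ and $y\ge0$, the bet $b=(\pi,j,\lambda)$ *qualifies* if
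$$\lambda\in\Lambda_s,\qquad s/2\le\lambda\|v_{\pi j}\|\le s,\qquad T_\pi(x_b)\ge y+s+r .$$
Its *rivals* are $R_y(b)=\{\pi':T_{\pi'}(x_b)>y\}$, a set that contains $\pi$. Let $\tilde\omega_{s,y}(b)=1/|R_y(b)|$ if $b$ qualifies, and $0$ otherwise. The rival rule is
$$\omega(b\mid D)=\sum_{s\ge1,\,y\ge0}2^{-s-y-1}\,\frac{\tilde\omega_{s,y}(b)}{Q_{s,y}},\qquad Q_{s,y}=\sum_\pi\max_j\sum_\lambda\tilde\omega_{s,y}(\pi,j,\lambda).$$

Condition (2) holds by construction. The concern is that each policy is evaluated under its own favorable reweighting. Many policies might then appear to be clear winners at once and dilute each other's weights. The next lemma limits this effect.

**Lemma 2 (Few Simultaneous Winners).** *For every thinned sample, $Q_{s,y}\le2^se^{3rs}$.*

The bound does not depend on $m$, on $n$, or on the correlations between scores.

## 5 Safe Policy Learning on Offline Data

STPL allows each policy a return probability of at most $\alpha\mathcal E_\pi$. It uses these allowances in order of estimated goal value.

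> **Algorithm 1: Safe Thinned Policy Learning (STPL)**
>
> **Input:** data, scores, $\alpha$, $\tau$, a screening rule, and any goal estimator $\hat V_g$.
>
> 1. Draw independent uniforms $U_0,U_1,\dots,U_n$.
> 2. Compute the certificates (3).
> 3. Sort the candidates as $\pi_{(1)},\dots,\pi_{(m)}$ by decreasing $\hat V_g$.
> 4. Return the first $\pi_{(p)}$ with $\alpha\sum_{p'\le p}\mathcal E_{\pi_{(p')}}\ge U_0$. If there is none, return $\pi_0$.

**Theorem 1 (Safety for Every Screening Rule).** *For every screening rule, every $\tau\in(0,1)$ and every $\hat V_g$, Algorithm 1 is $(\mathcal S,\alpha,w)$-safe.*

Say that STPL *matches* $G$ if it returns a candidate $\hat\pi$ with $\hat V_g(\hat\pi)\ge\min_{\pi\in G}\hat V_g(\pi)$. On this event,
$$V_g(\hat\pi)\ge\min_{\pi\in G}V_g(\pi)-2\max_\pi|\hat V_g(\pi)-V_g(\pi)|.$$

**Theorem 2 (Detection with the Rival Rule).** *There is an absolute constant $C_0$ with the following property. Let $\beta\in(0,1/2)$, $q=\sqrt{\log(4d/\beta)}$ and $\ell=\log(4md/(\alpha\beta))$. Suppose that*
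$$\frac{C_0\sqrt\ell}{\sigma\sqrt n}\le\tau\le\frac1{C_0\ell}.\tag{4}$$
*Run STPL with the rival rule, and fix any nonempty set $G$ of candidates.*

*(a) Let $z\ge0$ and $\bar N\ge|G|$. STPL matches $G$ with probability at least $1-\beta-P(N(z)>\bar N)$ if*
$$\min_{\pi\in G}\theta_\pi\ge\sqrt{z^2+2\log\frac{\bar N}{\alpha|G|}}+31q .$$

*(b) STPL matches $G$ with probability at least $1-2\beta$ if*
$$\min_{\pi\in G}\theta_\pi\ge\sqrt{2\log\frac{M(G)}{\alpha}}+33q .$$

Part (b) uses only the margins. Part (a) also benefits from correlation: one may take $\bar N=|G|$ and let $z$ be a nonnegative upper quantile of $\max_{\pi\notin G}Z_\pi$. This is the critical value of an oracle that knows the competitors and their joint distribution. The algorithm is told none of $G$, $z$, $\bar N$ or $M(G)$.

**Hyperparameter Selection.** The only parameter is $\tau$, and it does not affect safety. The choice $\tau=1/(C_0\ell)$ satisfies (4) once $n\sigma^2\ge C_0^4\ell^3$. For fixed $m$, $d$ and $\sigma$, the choice $\tau=n^{-1/4}$ works for all large $n$. A qualifying bet has $s+y\le2\sqrt n$ and $\lambda\ge1/(2\sqrt n)$, so the algorithm uses a number of operations polynomial in $n$, $m$ and $d$.

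## 6 Lower Bounds and Comparison with Baselines

**Model and Policies.** We use the following *coordinate model*. The covariate is $X\in\{\pm1\}^m$, and $A\in\{\pm1\}$ is a fair coin. There is one binary guardrail outcome, with $w=0$. The baseline tosses a fair coin, and candidate $\pi_p$ plays $X_p$. The score $\psi_p=X_pA(2Y-1)$ has mean $2(V(\pi_p)-V(\pi_0))$, and $\sigma=1$. We fix $\alpha\le1/10$, write $L=\log(1/\alpha)$, and run STPL with $\tau=n^{-1/4}$. Margins stay fixed as $n\to\infty$, which is the low signal-to-noise regime.

**The Smallest Detectable Margin.** Fix $1\le k\le m$ and real numbers $t_1,\dots,t_{m-k}$. Let $\mathcal P_n(\Delta)$ contain the distributions under which, after some relabeling, $k$ candidates have margin at least $\Delta$ and the $p$th remaining candidate has margin at most $-t_p$.

Let $\Delta^*$ be the infimum of those $\Delta>0$ for which some safe algorithm satisfies
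$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n(\Delta)}P(\hat\pi\ne\pi_0)\ge9/10 .$$
That algorithm may know $k$, $\Delta$ and all the $t_p$. Let $M$ be the value of (1) with $|G|=k$ and remaining margins $-t_p$, and put $\zeta=\sqrt{2\log M}$.

**Theorem 3 (Optimality of the Detection Threshold).** *STPL with the rival rule gives $\Delta^*\le\sqrt{2L+\zeta^2}+70$. Conversely:*

*(a) If every $t_p\ge0$, then $\Delta^*\ge\max\{\sqrt{2L},\zeta\}-6$.*

*(b) If, in addition, no $t_p$ lies in $[1,\zeta)$, then $\Delta^*\ge\sqrt{2L+\zeta^2}-7$.*

*(c) For arbitrary $t_p$, $\Delta^*\ge\max\{\sqrt{2L},\zeta/\sqrt2\}-6$.*

The quantities $\sqrt{2L+\zeta^2}$ and $\max\{\sqrt{2L},\zeta\}$ differ by at most $(\sqrt2-1)\sqrt{2L}$, which is below $0.9$ at $\alpha=0.1$. So for fixed $\alpha$, part (a) determines $\Delta^*$ up to an additive constant for every profile of unsafe margins. In part (b), the constant is also uniform in $\alpha$.

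**Baseline Approaches.** Now let the scores be independent. One candidate has margin $\Delta$, and all others have margin $-t$, where $t=\sqrt{2\log m}$. Then $M\le2$. A method *succeeds* if the lower limit of its detection rate is at least $9/10$, wherever the safe candidate is placed.

A *splitting method* divides the sample at a predetermined point and computes nonnegative weights with $\sum_p\omega_p\le1$ from the first part. It may return $\pi_p$ only if a valid level-$\alpha\omega_p$ test on the second part rejects that $\pi_p$ is unsafe. This covers any learner, any split ratio, and Bonferroni-corrected shortlists.

**Theorem 4 (Separation from the Baselines).** *On these instances, the following hold for all sufficiently large $m$.*

*(a) STPL succeeds at $\Delta=\sqrt{2\log(2/\alpha)}+70$ with the rival rule. It succeeds at $\Delta=\sqrt{2L}+1.3$ with the rule that stakes $\sqrt{2L/n}$ on the policy with the largest retained score sum.*

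*(b) Every splitting method needs $\Delta\ge(2\log m)^{1/6}-1$. Bonferroni correction needs $\Delta\ge\sqrt{2\log m}-6$.*

*(c) Finite-sample SNPL needs $\Delta>\log m$, for every choice of parameters allowed by [1, Theorem 1], even if they depend on $n$.*

**Discussion.** With union-bound tails, the lower endpoint of the zoom correction equals Bonferroni's whenever all empirical gaps are at most four Bonferroni radii [11, Section 4]. That holds here with high probability when $\Delta\le t$, so this correction does not help on these instances. The second rule in (a) shows that the constant $70$ is far from necessary on them: at $\alpha=0.1$, a margin of $3.5$ suffices.

## 7 Conclusions

Stability is not needed to learn and certify a policy on one dataset. Thinning gives finite-sample safety for every screening rule, and the rival rule attains the optimal detection threshold in the sense of Theorem 3.

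Some limitations remain. The constants in Theorem 2 are large, we report no experiments, and we do not treat cross-fitted scores. Our lower bounds concern detection, not the goal value. We also leave open the factor $\sqrt2$ in Theorem 3(c), and the exact threshold when $\alpha\to0$ and some $t_p$ lie in $[1,\zeta)$.

## A Proofs

### Proof of Lemma 1

Write $\psi=\psi_{\pi j}$. Let $\nu$ be the law of one entry of $D_b$, weighted by $1+\lambda\psi(O)$. On nonblank values, the weight cancels the denominator of the retention probability, so $\nu=(1-\tau)P$ there. The blank has mass
$$\mathbb E[1+\lambda\psi-(1-\tau)]=\tau+\lambda\mathbb E\psi\le\tau .$$
Hence $\nu\le\nu_0$, where $\nu_0$ is the law of one entry of $D_0$. By independence,
$$\mathbb E[W_bf(D_b)]=\int f\,d\nu^{\otimes n}\le\int f\,d\nu_0^{\otimes n}=\mathbb Ef(D_0).\qquad\square$$

### Proof of Lemma 2

We first prove a geometric fact.

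**Lemma 3 (Shrinking Balls).** *Let $s,r>0$, and let $x_1,\dots,x_N$ lie in a Euclidean ball of radius $\rho\le s$. Let $T_a(x)=\min_{j\le d}\langle x,u_{aj}\rangle$, with $\|u_{aj}\|\le1$. Suppose that*
$$T_a(x_{a'})\le T_a(x_a)-(s+r)\quad\text{whenever }a<a'.$$
*Then $N\le(d+1)^{3s/\gamma}$, where $\gamma=s+r-\rho$.*

*Proof.* We use induction on $N$, the case $N\le1$ being trivial. Let $o$ be the center of the ball. Divide $x_2,\dots,x_N$ into $d$ groups according to an index $j$ attaining the minimum in $T_1$. A point $x$ in group $j$ satisfies
$$\langle x,u_{1j}\rangle=T_1(x)\le\langle x_1,u_{1j}\rangle-(s+r).$$
Therefore $\langle x-o,u_{1j}\rangle\le-\gamma$. In particular $\gamma\le\rho\le s$, and
$$\|x-(o-\gamma u_{1j})\|^2\le\rho^2-\gamma^2\le\Big(\rho-\frac{\gamma^2}{2s}\Big)^2 .$$
Each group thus satisfies the hypotheses with $\gamma'=\gamma+\gamma^2/(2s)$ in place of $\gamma$. Moreover,
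$$\frac1\gamma-\frac1{\gamma'}=\frac1{2s+\gamma}\ge\frac1{3s}.$$
By induction, $N\le1+d(d+1)^{3s/\gamma'}\le(d+1)^{1+3s/\gamma'}\le(d+1)^{3s/\gamma}$. $\square$

Now fix $D$, $s$ and $y$. For each policy that has a qualifying bet, choose one, $b_\pi$, with the fewest rivals. For each pair $(\pi,j)$, at most $1+s\log2\le2^s$ stakes qualify. Summing over these policies,
$$Q_{s,y}\le2^s\sum_\pi\frac1{|R_y(b_\pi)|}.$$

We use the random-ordering argument of Caro and Wei (see [24]). Order all candidates uniformly at random. The policy $\pi$ comes first within $R_y(b_\pi)$ with probability $1/|R_y(b_\pi)|$. So some order has $N\ge\sum_\pi1/|R_y(b_\pi)|$ policies that come first among their rivals. List them in that order as $\pi^1,\dots,\pi^N$, and put $x_a=x_{b_{\pi^a}}$.

If $a<a'$, then $\pi^a$ is not a rival of $b_{\pi^{a'}}$. Hence
$$T_{\pi^a}(x_{a'})\le y\le T_{\pi^a}(x_a)-(s+r).$$
All the $x_a$ lie within distance $s$ of $\mathbf 1$. Lemma 3 with $\rho=s$ gives $N\le(d+1)^{3s/r}=e^{3rs}$. $\square$

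### Proof of Theorem 1

For each unsafe $\pi$, fix a violated guardrail $j(\pi)$. Given everything except $U_0$, the algorithm returns $\pi$ with probability at most $\alpha\mathcal E_\pi$. Bound the minimum in (3) by its $j(\pi)$th term, and apply Lemma 1 to each bet. By (2),
$$P(\hat\pi\text{ unsafe})\le\alpha\,\mathbb E\sum_{\pi\text{ unsafe}}\sum_\lambda\omega(\pi,j(\pi),\lambda\mid D_0)\le\alpha .\qquad\square$$

### Proof of Theorem 2

We use one standard inequality.

**Lemma 4 (Bernstein's Inequality [25, Chapter 2]).** *Let $\Sigma$ be a sum of independent centered variables, each bounded in absolute value by $B$, with total variance at most $V$. For $x>0$,*
$$P(\Sigma\ge x)\le\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$
*Consequently, $|\Sigma|\le\sqrt{2Vv}+2Bv/3$ with probability at least $1-2e^{-v}$.*

Throughout, $C_0$ is a sufficiently large absolute constant. Note that $1\le q\le\sqrt\ell$, that $r\le q$, and that (4) implies $\sigma\sqrt n\ge C_0^2\ell^{3/2}$.

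**Part (a).** Let $h=\sqrt{z^2+2\log(\bar N/(\alpha|G|))}$. If $h>\sqrt{2\ell}$, replace $(z,\bar N)$ by $(0,m)$. This lowers $h$ below $\sqrt{2\ell}$ and makes $P(N(z)>\bar N)$ zero. We may therefore assume $z\le h\le\sqrt{2\ell}$. Set
$$y=\lceil z\rceil+1,\qquad s=\lceil h-z+24q\rceil,\qquad z^+=y+s+r+1 .$$
Then $24\le s\le z^+\le h+29q\le31\sqrt\ell$.

For each $\pi\in G$ and each $j$, fix $\lambda\in\Lambda_s$ such that
$$s':=\lambda\sigma_{\pi j}\sqrt n\in[s-2,s-1].$$
This is possible because $\tau\sigma\sqrt n\ge s$ and $e^{1/s}\le(s-1)/(s-2)$. Call these nonrandom bets *designated*.

*Step 1: reweighting undoes thinning.* Fix a designated bet $b=(\pi,j,\lambda)$ and any pair $(\pi',j')$. Write
$$\phi_i=\psi_{\pi'j'}(O_i),\qquad S=\sigma_{\pi'j'}\sqrt n,\qquad x_i=1+\lambda\psi_{\pi j}(O_i),$$
and let $J_i$ indicate that $D_b$ retains $O_i$. Given $O_i$, the variable $J_ix_i$ has mean $1-\tau$ and variance $(1-\tau)(x_i-1+\tau)\le2\tau$. Also $|J_ix_i-(1-\tau)|\le1$.

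The retention probability is at least $1-2\tau$, so $\sum_iJ_i\phi_i^2$ has mean in $[(1-2\tau)S^2,S^2]$. Both this sum and $\sum_i\phi_i^2$ have terms in $[0,1]$ and variance at most $S^2$. Apply Lemma 4 with $v=4\ell$, noting that $S\sqrt{8\ell}+3\ell\le\tau S^2$ by (4). We obtain
$$\Big|\frac{\sum_iJ_ix_i\phi_i}{S}-(1-\tau)Z_{\pi'j'}\Big|\le4\sqrt{\tau\ell}+\frac{3\ell}S\le\frac7{\sqrt{C_0}},$$
$$\Big|\frac{\sum_iJ_i\phi_i^2}{S^2}-1\Big|\le3\tau,\qquad\sum_i\phi_i^2\le(1+\tau)S^2.\tag{5}$$
These three bounds hold for all designated bets and all pairs, except with probability $6(md)^2e^{-4\ell}\le\beta/2$. We work on this event.

Computed on $D_b$, the statistic $\langle x_b,u_{\pi'j'}\rangle$ equals $\sum_iJ_ix_i\phi_i/(\sum_iJ_i\phi_i^2)^{1/2}$. Hence
$$\langle x_b,u_{\pi'j'}\rangle=(1+\delta_1)Z_{\pi'j'}+\delta_2,\qquad|\delta_1|\le3\tau,\quad|\delta_2|\le8/\sqrt{C_0}.$$
Since $\tau z^+\le31/C_0$, we draw three conclusions.

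- If $Z_{\pi'}\le z$, then $T_{\pi'}(x_b)\le z+1\le y$. Thus $|R_y(b)|\le N(z)$.
- If $Z_\pi\ge z^+$, then $T_\pi(x_b)\ge z^+-1=y+s+r$.
- By (5), $\lambda\|v_{\pi j}\|$ lies between $s'\sqrt{1-3\tau}$ and $s'\sqrt{1+3\tau}$, and hence in $[s/2,s]$.

So if $Z_\pi\ge z^+$ and $N(z)\le\bar N$, the bet qualifies on $D_b$. Lemma 2 then gives
$$\omega(b\mid D_b)\ge2^{-2s-y-1}e^{-3rs}/\bar N.\tag{6}$$

*Step 2: the wealth is large.* For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2/2-|x|^3$. By (5) and $\tau s^2\le31^2/C_0$,
$$\log W_b\ge s'Z_{\pi j}-(\tfrac12+\tau)(1+\tau)s'^2\ge s'Z_{\pi j}-\tfrac12s'^2-1 .$$
Put $H=z+s$, so that $H\le z^+$ and $0\le H-s'\le z+2$. If $Z_\pi\ge z^+$, then
$$\log W_b\ge\tfrac12\big(H^2-(z+2)^2\big)-1.\tag{7}$$

*Step 3: half of $G$ clears $z^+$.* Each $\pi\in G$ has margin at least $z^++2q$. Lemma 4 with $B=2$ gives $P(Z_{\pi j}<z^+)\le e^{-q^2}=\beta/(4d)$. A union bound over $j$ and Markov's inequality show that at least $|G|/2$ members of $G$ have $Z_\pi\ge z^+$, except with probability $\beta/2$.

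*Step 4: conclusion.* Suppose that the events of Steps 1 and 3 hold and that $N(z)\le\bar N$. The bounds (6) and (7) apply to every guardrail of every policy counted in Step 3. Since $\log(\alpha|G|/\bar N)=(z^2-h^2)/2$,
$$\begin{aligned}\log\Big(\alpha\sum_{\pi\in G}\mathcal E_\pi\Big)&\ge\frac{H^2-h^2}2-2z-3-(2s+y+2)\log2-3rs\\&\ge12qH-(3H+6+3qH)\ \ge\ 0 .\end{aligned}$$
Here we used $H\ge h+24q$ and $y\le z+2$. The cumulative sum in Algorithm 1 therefore reaches $U_0$ no later than the last member of $G$, so STPL matches $G$.

**Part (b).** Let $z$ attain the minimum in (1), and put $F=\sum_{\pi\notin G}e^{-(z-\theta_\pi)_+^2/2}$. For $0\le x\le\sqrt{2\ell}$, Lemma 4 gives
$$P(Z_{\pi j}-\mathbb EZ_{\pi j}\ge x)\le\exp\Big(-\frac{x^2}2+\frac{x^3}{3\sigma\sqrt n}\Big)\le2e^{-x^2/2}.$$
If $\theta_\pi<z$, take $j$ attaining $\theta_\pi$ and $x=\min\{z-\theta_\pi,\sqrt{2\ell}\}$. This yields
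$$P(Z_\pi>z)\le2e^{-(z-\theta_\pi)_+^2/2}+2e^{-\ell},$$
which holds trivially when $\theta_\pi\ge z$.

The expected number of candidates outside $G$ with $Z_\pi>z$ is thus at most $2F+1$. By Markov's inequality, $P(N(z)>\bar N)\le\beta$ for
$$\bar N=|G|+(2F+1)/\beta\le2(|G|+F)/\beta .$$
With this choice, $h^2\le2\log(M(G)/\alpha)+2q^2$, and part (a) applies. $\square$

### Proof of Theorem 3

The upper bound follows from Theorem 1 and Theorem 2(b) with $\beta=1/20$, since (1) is nondecreasing in each margin and $33\sqrt{\log80}<70$. For the lower bounds, fix $\Delta$ and a safe algorithm that reaches the required detection rate. Until the last step, assume that all $t_p\ge0$.

*Step 1: reduction to Gaussian observations.* Any law of $\xi\in\{\pm1\}^m$ can occur as the law of the scores. Indeed, take fair signs $A$ and $\xi_0$, independent of each other and of $\xi$. Set $X=\xi_0\xi$ and $Y=(1+A\xi_0)/2$. Then $\psi_p=\xi_p$.

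Suppose that $a>0$ and that at least $kN$ of the $t_p$ are at most $a$. Form $N+1$ blocks of $k$ coordinates. Within block $i$, all coordinates of $\xi$ equal one sign with mean $\vartheta_i/\sqrt n$, independently across blocks. All other coordinates equal $-1$. If one $\vartheta_i$ is $\Delta$ and the rest are $-a$, this distribution belongs to $\mathcal P_n(\Delta)$ for large $n$.

The numbers of positive signs in the blocks are sufficient for $\vartheta$. Let $Z\sim\mathcal N(\vartheta,I)$. By the local limit theorem for the binomial distribution, rounding each $(n+\sqrt nZ_i)/2$ reproduces these counts up to $o(1)$ in total variation, for every fixed $\vartheta$. We can thus simulate the algorithm from $Z$. Let $\varphi_i^{(n)}(Z)$ be the probability that it returns a policy in block $i$.

Every sequence of $[0,1]$-valued measurable functions on Euclidean space has a weak-* convergent subsequence [26, Theorem A.5.1]. The limits $\varphi_i$ satisfy
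$$\sum_{i:\vartheta_i\le0}\mathbb E_\vartheta\varphi_i\le\alpha\quad\text{for all }\vartheta,\tag{8}$$
$$\mathbb E_\vartheta\varphi_i\ge4/5\quad\text{if }\vartheta_i=\Delta\text{ and all other means are }-a.\tag{9}$$
Safety gives (8) for strictly negative means, and continuity in $\vartheta$ extends it. Inequality (9) holds because $9/10-\alpha\ge4/5$.

We also use the following consequence of the Neyman–Pearson lemma. Suppose a test has expectation at least $1/4$, and we lower the mean of one independent unit-variance Gaussian coordinate by $\delta\ge0$. The expectation is then still at least
$$\Phi(-\delta-1)\ge e^{-(\delta+3)^2/2}.\tag{10}$$

Take $N=0$ and $\delta=\Delta$. Then (8)–(10) give $\Delta\ge\sqrt{2L}-3$. This proves (a) and (b) when $\zeta\le3$, so assume from now on that $\zeta>3$.

*Step 2: many candidates share a depth.* Evaluating (1) at $z=\zeta-1$ gives
$$\sum_pe^{-(\zeta-1+t_p)^2/2}\ge k(e^{\zeta-1/2}-1)\ge2k .$$
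For integers $a\ge1$, let $n_a=\#\{p:a-1\le t_p<a\}$. Since $\sum_a2^{-a}=1$, some $a$ satisfies $n_ae^{-(\zeta+a-2)^2/2}\ge2k\,2^{-a}$. Put $\kappa=\zeta+a-3$. As $\kappa>a$, it follows that $n_a\ge2ke^{\kappa^2/2}$. We may therefore apply Step 1 with this $a$ and $N=\lceil e^{\kappa^2/2}\rceil$.

Apply (8) with all means equal to $-a$, and bound each term by (9) and (10). This gives $\alpha\ge Ne^{-(\Delta+a+3)^2/2}$, so
$$\Delta+a+3\ge\sqrt{2L+\kappa^2}.$$
Hence $\Delta\ge\zeta-6$, which proves (a). If $a=1$, the same inequality proves (b).

*Step 3: hiding candidates at the boundary.* In the remaining case of (b), $n_a>0$ forces $a>\zeta$, so $a<\kappa<2a$. We use a sparse mixture, as in the detection problem of Ingster and of Donoho and Jin [27]. Let each mean independently be $0$ with probability
$$\varepsilon=e^{(\zeta-3)^2/2}/(20N),$$
and $-a$ otherwise.

After translation by $a$, the density of one coordinate relative to $\mathcal N(0,1)$ is $1+\varepsilon(R-1)$, where $R(x)=e^{ax-a^2/2}$. We use $(\sqrt{1+v}-1)^2\le\min\{v^2,|v|\}$ and split the integral at $x=\kappa$. The squared Hellinger distance, defined as $\int(\sqrt{p_1}-\sqrt{p_2})^2$, is then at most
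$$\varepsilon^2\big(1+e^{a^2}\Phi(\kappa-2a)\big)+\varepsilon\Phi(a-\kappa)\le2\varepsilon^2e^{\kappa^2/2-(\zeta-3)^2}+\varepsilon e^{-(\zeta-3)^2/2}.$$
The last step uses $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, together with
$$a^2-(2a-\kappa)^2/2=\kappa^2/2-(\zeta-3)^2\ge0 .$$

Squared Hellinger distance is subadditive over products. For $N$ coordinates it is therefore at most $2/400+1/20<1/16$, so the total variation distance is below $1/4$.

By (9), $\varphi_i$ still has expectation at least $1/4$ when $\vartheta_i=\Delta$ and the other means follow the mixture. Now lower $\vartheta_i$ to $0$ using (10), and average (8) over the mixture:
$$\alpha\ge N\varepsilon\,e^{-(\Delta+3)^2/2}=\tfrac1{20}e^{((\zeta-3)^2-(\Delta+3)^2)/2}.$$
Since $2\log20<7$, we get $(\Delta+4)^2\ge2L+(\zeta-3)^2$. This proves (b).

*Step 4: arbitrary profiles.* Replace each negative $t_p$ by $0$, and let $M_0$ be the resulting multiplicity. This shrinks $\mathcal P_n(\Delta)$, so the bound in (a) holds with $M_0$ in place of $M$. If $k'$ values were replaced, then (1) gives $M\le(1+k'/k)M_0$ and $M_0\ge1+k'/k$. Hence $M\le M_0^2$, which proves (c). $\square$

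### Proof of Theorem 4

**Part (a).** The first claim follows from Theorem 3 and $M\le2$.

For the second, let $\pi_p$ be the safe candidate, and put $s=\sqrt{2L}$ and $\lambda=s/\sqrt n$. The bet on $\pi_p$ retains observation $i$ with probability $(1-\tau)(1-\lambda\xi_{ip})+O(\lambda^2)$. The retention indicator has conditional variance at most $2\tau\to0$. So the retained score sum of $\pi_{p'}$, divided by $\sqrt n$, equals
$$Z_{\pi_{p'}}-s\mathbf 1\{p'=p\}+o_P(1).$$
The log-wealth of the bet is $sZ_{\pi_p}-s^2/2+o_P(1)$.

In the Gaussian limit, all unsafe statistics are below $0.01$ except with probability $me^{-(t+0.01)^2/2}$, which vanishes as $m\to\infty$. If also $Z_{\pi_p}>s+0.01$, then $\pi_p$ wins on its thinned sample and its wealth exceeds $1/\alpha$. This last event has limiting probability $\Phi(1.29)>9/10$.

**Part (b).** Splitting methods are safe by a union bound. Success therefore requires returning the safe candidate $\pi_p$ with limiting probability at least $4/5$. Pass to a subsequence on which the fraction of data in the first part tends to $f\in[0,1]$.

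The total variation approximation from the proof of Theorem 3 holds uniformly over tests. So the Gaussian Neyman–Pearson bounds apply to the two parts, with mean shifts multiplied by $\sqrt f$ and $\sqrt{1-f}$. If a fraction tends to zero, the laws being compared merge in total variation, and the same bounds hold.

Given the first part, the test of $\pi_p$ has power at most
$$\Phi\big(\Phi^{-1}(\alpha\omega_p)+\Delta\sqrt{1-f}\big)+o(1).$$
Since $\alpha\le1/10$, success forces $\Delta\sqrt{1-f}\ge2$.

Put $\omega_*=e^{-(\Delta+3)^2/2}$. If $\omega_p<\omega_*$, the power is at most $\Phi(-1)+o(1)<1/4$. Success therefore also forces $P(\omega_p\ge\omega_*)\ge1/2$ for large $n$. Apply (10) to transfer this event to the distribution with all margins $-t$, and sum over $p$:
$$1\ge m\,\omega_*\exp\Big(-\tfrac12\big(\sqrt f(\Delta+t)+3\big)^2\Big).$$
Since $m=e^{t^2/2}$, this implies $t\le\Delta+6+\sqrt f(\Delta+t)$.

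The case $f=0$ gives the Bonferroni claim. In general, $1-f\le2(1-\sqrt f)\le4(\Delta+3)/t$. Combining this with $\Delta^2(1-f)\ge4$ gives $(\Delta+1)^3\ge\Delta^2(\Delta+3)\ge t$.

**Part (c).** SNPL scans the candidates in a fixed order and stops after $\eta$ have passed. A candidate passes if its lower confidence bound, plus independent $\mathrm{Lap}(4B\eta/\epsilon)$ noise, exceeds a common centered Laplace threshold.

With $c=1/2$ and $w=0$, the condition $B\ge B_{\rm finite}$ of [1, Theorem 1] implies $B^2\ge192\log(3/\alpha')/n^2$. Also $\log(1/\alpha')\ge n\epsilon^2/2$. After multiplication by $\sqrt n$, the noise scale is therefore
$$\varrho=4B\eta\sqrt n/\epsilon\ge36\eta ,$$
whatever the value of $\epsilon$.

Realize the instance as in Step 1 of the proof of Theorem 3, with the safe candidate last, and suppose that $\Delta\le\log m$. SNPL's score for $\pi_p$ is $\xi_pY$. It has mean $\theta_{\pi_p}/(2\sqrt n)$ and limiting variance $1/2$. With $\hat D_p$ and $\hat\sigma_p$ its sample mean and standard deviation, the scaled lower bound is
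$$S_p=\sqrt n\hat D_p-\hat\sigma_p\sqrt{2L'}-12L'/\sqrt n ,$$
where $L'>0$ is a logarithmic factor common to all candidates.

If $L'\to\infty$ along a subsequence, then $S_m\to-\infty$ in probability. By symmetry of the noise, the safe candidate then passes with probability at most $1/2+o(1)$.

Otherwise, all the subtracted widths agree up to $o_P(1)$. With limiting probability at least $1-2/m$, we have $|\sqrt n\hat D_p-\theta_{\pi_p}/2|\le t$ for all $p$. For large $m$, this implies
$$S_m\le\log m,\qquad S_m-S_p\le\log m\quad\text{for all }p .$$
On this event there are two cases.

- Suppose $\eta\ge\log m$. The noise minus the threshold is symmetric, with density at most $1/(2\varrho)$. So the safe candidate passes with probability at most $1/2+1/72$.
- Suppose $\eta<\log m$, and condition on the data and the threshold. If the safe candidate would pass with probability above $1/2$, then each other candidate independently passes with probability at least $\frac12e^{-(\log m)/\varrho}\ge\frac12m^{-1/36}$. The expected number of such passes is much larger than $\log m$. By Chebyshev's inequality, the scan stops before the last position with probability tending to one as $m\to\infty$.

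In every case, the safe candidate is shortlisted with limiting probability at most $1/2+1/72$, plus a term that vanishes as $m\to\infty$. Since SNPL is safe, success would require this probability to be at least $4/5$. $\square$
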